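# Compressing Undirected Graph-Cut Energies to Relative Error $c/k$ Can Require Doubly Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $k$ variables of a graph-cut energy interact with the rest of a model, one would like to eliminate the others and keep a small energy in their place. An exact replacement with at most $2^{2^k}$ variables always exists. We show that a small error does not remove the double exponential. For an absolute constant $c>0$ and all large $k$, there is an undirected network with $k$ terminals such that every undirected network preserving its terminal cuts within a factor $1+c/k$ has at least $2^{2^{k/5}}$ vertices. Hence undirected $(1+\varepsilon)$-cut sparsifiers of size $2^{\mathrm{poly}(k/\varepsilon)}$ do not exist in general. For directed networks we prove a bound that survives polynomial error. For every $\beta>0$ there is $\gamma>0$ such that, for large $k$, approximation within a factor $k^\gamma$ can require $2^{k^{1-\beta}}$ variables, even if the replacement may use arbitrary submodular terms of order up to $k^\gamma$. Both bounds are unconditional, and neither assumes that the replacement is obtained by contraction.

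## 1 Introduction

Graph cuts solve MAP inference for binary energies with submodular pairwise terms [18], and high-order terms are usually accommodated by adding variables. Delong, Veksler, Osokin and Boykov [8] go the other way. Given unary terms and $k$ pattern potentials, they keep one variable per pattern, eliminate the original variables, and obtain a small instance of *submodular vertex-cover*. Most models also have a large pairwise submodular part. Can its variables be eliminated too, at least approximately?

What remains after such an elimination is a *terminal cut function*, and a small network that approximates it is a *cut sparsifier* [22]. Hagerup *et al.* [13] gave exact sparsifiers with $2^{2^k}$ vertices, a bound later refined to a Dedekind number [16, 24]. Exact sparsifiers can need $2^{\Omega(k)}$ vertices [16, 21], and one particular contraction procedure can produce doubly exponential size [15].

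Approximation was the natural way out. Andoni, Gupta and Krauthgamer [1] achieved error $\varepsilon$ with $\mathrm{poly}(k/\varepsilon)$ vertices in quasi-bipartite graphs, leaving general graphs open. Other constructions have size depending on the total capacity at the terminals [7, 19]. On the negative side, Chen and Tan [5] proved a bound of $k^{\tilde\Omega(1/\varepsilon)}$ for sparsifiers obtained by contraction. Lower bounds for preserving multicommodity flows [6, 20] concern a stronger requirement and do not transfer to cuts.

We show that unrestricted undirected sparsifiers of error $\varepsilon$ can need
$$2^{2^{\Omega(\min\{k,\,1/\varepsilon\})}}$$
vertices, once $k$ and $1/\varepsilon$ are large (Theorem 1 and Corollary 1). At $\varepsilon=c/k$ this matches the exact construction of [13], up to the constant in the top exponent. For directed networks, even polynomial error can leave exponential size (Theorem 2). The directed instances are bipartite vertex-cover problems controlled by pattern potentials, so the obstruction arises directly in the setting of [8].

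Both proofs force the sparsifier to contain a large part of an expander. Cut values let us attach a label to each edge of a small cut. Flows couple edges whose labels are adjacent in the expander, and expansion then shows that there are many labels. The labels are checked by probabilistically checkable proofs of proximity [3]. Two further ideas are borrowed. Our lookup gadget implements a version of Potechin's amortized branching program [23], which has its roots in catalytic computation [4]. The amplification in Theorem 2 follows hardness proofs for maximum clique [10, 26].

Section 2 collects the tools and proves the two theorems. Section 3 draws consequences for sparsifiers, high-order submodular energies and pattern potentials.

## 2 Graph-Cut Energies with No Small Approximation

A *network* is a graph with non-negative capacities and $k$ distinguished vertices, the *terminals*. Each vertex carries a binary variable, denoted by the same letter. The energy of an undirected network is $\sum c_{uv}|u-v|$, summed over edges. That of a directed network is $\sum c_{uv}u\bar v$, summed over arcs, where $\bar v=1-v$.

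The *cut function* $f_G$ maps an assignment of the terminals to the minimum energy over all other vertices. A network $H$ with the same terminals has *quality* $q$ for $G$ if
$$f_G\le f_H\le q\,f_G. \tag{1}$$

Parallel edges are merged, so an $N$-vertex network has at most $N^2$ edges or arcs. It suffices to construct hard networks with *at most* $k$ terminals. Indeed, we can add isolated terminals to $G$, and identifying them with an old terminal in $H$ gives a sparsifier for the original network.

### 2.1 Review of Expanders and Proofs of Proximity

Fix an even $n$ and identify $\Omega=\{0,1\}^n$ with $(\mathbb Z_{2^{n/2}})^2$. Let $\pi_1,\dots,\pi_8$ be the permutations sending $(x,y)$ to
$$(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad (x,\,y\pm2x),\quad (x,\,y\pm(2x+1)).$$
Each has a circuit of size $O(n)$. The average $A$ of their permutation matrices has norm at most $\lambda=5\sqrt2/8$ on vectors orthogonal to the constants [12; 14, Theorem 8.2]. A *word of length $h$* is any of the $8^h$ compositions of $h$ of these permutations.

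**Proposition 1.** *Let $\mu,\mu'$ be non-negative weights on $\Omega$, each of total at most $q$. Suppose that*
$$\sum_w\min\{\mu(w),\mu'(\pi w)\}\ge\omega$$
*for every word $\pi$ of length $h$. Then one of $\mu,\mu'$ has support of size at least $(\omega/q-\lambda^h)2^n$.*

*Proof.* Let $s$ be the larger support size. Bound each minimum by the geometric mean and average over words. By expansion and Cauchy–Schwarz,
$$\omega\le\langle\sqrt\mu,A^h\sqrt{\mu'}\rangle\le 2^{-n}\Big(\sum\sqrt\mu\Big)\Big(\sum\sqrt{\mu'}\Big)+\lambda^hq\le(2^{-n}s+\lambda^h)q. \qquad\square$$

We use two more known results. Distances between strings are relative Hamming distances.

- There are systematic binary codes $\mathrm{Enc}$ of length $O(n)$ with encoding circuits of size $O(n)$ and distance greater than $6\theta$, for an absolute constant $\theta>0$ [25].
- For this $\theta$ there are constants $r$ and $\eta>0$ with the following property [3]. Every circuit of size $s$ has a list of $s^{1+o(1)}$ constraints, each reading at most $r$ bits of the input and of an auxiliary proof. Every accepted input has a proof satisfying all constraints. If some proof violates less than an $\eta$ fraction of them, the input is within $\theta$ of an accepted input.

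For a word $\pi$ of length $h$, a circuit of size $O(nh)$ accepts exactly the pairs $(\mathrm{Enc}(w),\mathrm{Enc}(\pi w))$. Fix a proof for each such pair, and write
$$\Pi_\pi(w)=(\mathrm{Enc}(w),\ \mathrm{Enc}(\pi w),\ \text{proof}).$$
The length of this string and the number of constraints are both at most some $L=(nh)^{1+o(1)}$. Each $\Pi_\pi(w)$ satisfies all constraints, and conversely:

> **(P)** If a string violates less than an $\eta$ fraction of the constraints, then for some $w$ its first two blocks are within $2\theta$ of $\mathrm{Enc}(w)$ and $\mathrm{Enc}(\pi w)$, respectively.

### 2.2 Looking Up a Table with Min-Cut

We first build an edge that terminals can turn on and off. Let $u,u'$ be terminals assigned complementary values, and let $\mathsf{zero},\mathsf{one}$ be terminals assigned $0$ and $1$.

A *switch* of weight $\omega$ between $x$ and $y$, controlled by $u$, has one new vertex $v$. Join $v$ to $x,y,u,\mathsf{zero}$ with capacity $\omega$. Join each of $x,y$ to each of $u',\mathsf{one}$ with capacity $\omega/2$. Minimizing over $v$ gives energy
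$$2\omega+\omega\,u\,|x-y|. \tag{2}$$
Indeed, for $u=1$ the edges at $v$ cost $\omega(1+|x-y|)$ and the others cost $\omega$. For $u=0$ they cost $\omega(x+y)$ and $\omega(2-x-y)$.

An *address group* consists of $m$ pairs of terminals $a_i,a_i'$, together with its own $\mathsf{zero}$ and $\mathsf{one}$. It *encodes* $a\in\{0,1\}^m$ when each pair is assigned $(a_i,\bar a_i)$ and the two constants have their usual values.

**Proposition 2.** *For every $F:\{0,1\}^m\to\{0,1\}$ with $m\ge1$, there is an undirected network containing an address group and a vertex $x$ whose edges have total capacity $1$. Its energy, minimized over all vertices other than these, is*

- *$24m+|x-F(a)|$ when the group encodes $a$;*
- *$|x-b|$ when every terminal of the group is assigned $b$.*

*Proof.* Consider states $(\varphi,b)$, where $\varphi:\{0,1\}^m\to\{0,1\}$ is a table and $b$ is a bit. To *shift* means to replace $\varphi(\cdot)$ by $\varphi(\cdot\oplus a)$. A shift takes $m$ steps, each applying one of two permutations of the states according to one bit of $a$. Run the following program.

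1. Shift, then set $b:=b\oplus\varphi(0)$.
2. Shift, then set $\varphi:=\varphi\oplus F$.
3. Shift, then set $b:=b\oplus\varphi(0)$.

If the initial table is $\varphi$, the bit changes by $\varphi(a)\oplus(\varphi\oplus F)(a)=F(a)$. The operations that do not read $a$ are also permutations, and we merge each into the preceding step.

Put $\omega=2^{-2^m}$ and create $3m+1$ layers, each with one vertex per state. For a step reading $a_i$, connect consecutive layers by two perfect matchings of switches of weight $\omega$. These implement its two permutations and are controlled by $a_i$ and $a_i'$. With capacity $\omega$, join $x$ to every $(\varphi,0)$ in the first layer, and join every $(\varphi,b)$ in the last layer to the constant terminal $b$.

The switches have total weight $12m$, so the constant terms in (2) sum to $24m$. When the group encodes $a$, the switches that are on form disjoint paths through the layers. Exactly $1/\omega$ of them are attached to $x$, and these all lead to the constant $F(a)$. Each costs $\omega|x-F(a)|$, and the other paths cost nothing.

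Now let all terminals equal $b$. Assigning $b$ to every vertex except $x$ costs $|x-b|$. This is optimal, because each neighbor of $x$ has its own edges to terminals, of total capacity at least $\omega$. $\square$

The network is enormous, but its cut values are only $O(m)$. A relative error of order $1/m$ therefore cannot hide the table.

### 2.3 Transforming an Expander to an Undirected Energy

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, some undirected network $G$ with $k$ terminals has the following property. Every undirected network of quality $1+c/k$ for $G$ has at least $2^{2^{k/5}}$ vertices.*

*Proof.* Put $m=\lfloor(k-24)/4\rfloor$ and $n=4\lceil2^{k/5}\rceil$. Write $\Pi_j$ for $\Pi_{\pi_j}$, and let $\pi_0$ be the identity.

*The construction.* A *test* is one of the following Boolean functions of $w\in\Omega$, or its negation. Here $j\in\{1,\dots,8\}$, and equal functions are identified.

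- $B_{j,i}(w)$ is bit $i$ of $\Pi_j(\pi_j^{-1}w)$. The second block supplies the tests $E_i(w)=\mathrm{Enc}(w)_i$, which do not depend on $j$.
- $V_{j,C,\alpha}(w)$ indicates that $\Pi_j(w)$ has value $\alpha$ on the bits read by constraint $C$.

There are $n^{1+o(1)}\le2^m$ tests. Give each an address, and let $F_w$ map the address of test $T$ to $T(w)$. Unused addresses map to $0$.

The network has two address groups $K_1,K_2$, and vertices $x_w,y_w$ for $w\in\Omega$. Connect $x_w$ to $K_1$ by the gadget of Proposition 2 for $F_w$, scaled by $2^{-n}$. Connect $y_w$ to $K_2$ in the same way.

For $j=0,\dots,8$, put a switch of weight $2^{-n}$ between each $x_w$ and $y_{\pi_jw}$. These switches use a third group $K_0$, with one control pair for each $j$ and two constants. There are $4m+24\le k$ terminals.

A *state* $T$ of an address group is either a test, encoded by its address, or a constant $0$ or $1$, assigned to all terminals of the group. Put $o_T=24m$ for a test and $o_T=0$ for a constant. Let $\bar T$ be the negated state and $p_T=\Pr_w[T(w)=1]$, with $w$ uniform.

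The *query* $(T,T',j)$ puts $K_1,K_2$ in states $T,T'$ and turns on only the $j$th family of switches between the two sides. By (2) and Proposition 2,
$$f_G(T,T',j)=18+o_T+o_{T'}+\Pr_w[T(w)\ne T'(\pi_jw)]. \tag{15}$$
Also, separating either address group from all other terminals costs at most $1$.

All these values are at most $12k$. Let $H$ have quality $1+\delta/(12k)$, where $\delta$ is a small absolute constant chosen at the end. On all these assignments, $f_G\le f_H\le f_G+\delta$. We write $\approx$ for equality up to $O(\delta)$, with absolute implied constants.

*Splitting $H$ into three parts.* For $i=1,2$, let $U_i$ be the side containing $K_i$ of a minimum cut between $K_i$ and the other terminals. Its boundary has capacity at most $1+\delta$. The sets $U_1\setminus U_2$ and $U_2\setminus U_1$ separate the same terminals and have no larger total boundary. So we may assume that $U_1$ and $U_2$ are disjoint.

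Subdivide each edge leaving $U_i$ by a new vertex $p$, called a *port*. Both halves retain the original capacity $c_p$, so $f_H$ is unchanged. An edge from $U_1$ to $U_2$ receives two ports. Write $z$ and $z'$ for assignments to the left and right ports, and put $\|z\|=\sum_pc_p|z_p|$.

Partition the edges into those meeting $U_1$, those meeting $U_2$, and the remaining *middle* edges. Minimizing separately over the free vertices of each part gives
$$f_H(T,T',j)=18+\min_{z,z'}\ \big[I_T(z)+M_j(z,z')+I'_{T'}(z')\big],$$
where $18$ has been subtracted from the middle energy to define $M_j$. Each port has exactly one edge in each of its two parts. Hence all three functions are $1$-Lipschitz in each argument for $\|\cdot\|$.

*Each state pins the ports.* Let $z_T,z'_T$ be optimal port assignments for the query $(T,T,0)$. Put
$$O_T(z)=18+\min_{z'}\big[M_0(z,z')+I'_T(z')\big],$$
which is also $1$-Lipschitz. For every $z$,
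$$\begin{aligned}
f_H(T,\bar T,0)&\le I_T(z)+O_{\bar T}(z_{\bar T})+\|z-z_{\bar T}\|,\\
f_H(\bar T,T,0)&\le I_{\bar T}(z_{\bar T})+O_T(z_T)+\|z_T-z_{\bar T}\|.
\end{aligned}$$
By (15), the two left sides sum to at least $f_H(T,T,0)+f_H(\bar T,\bar T,0)+2-2\delta$. Therefore
$$I_T(z)-I_T(z_T)+\|z-z_{\bar T}\|+\|z_T-z_{\bar T}\|\ge2-2\delta.$$

Taking $z=z_T$ gives $\|z_T-z_{\bar T}\|\ge1-\delta$. Thus $\|\mathbf1\|\approx1$, and $z_{\bar T}$ is the complement of $z_T$ except on ports of total capacity $O(\delta)$.

The three distances between three binary vectors sum to at most $2\|\mathbf1\|\le2+2\delta$. It follows that
$$I_T(z)\ge I_T(z_T)+\|z-z_T\|-4\delta\qquad\text{for all }z. \tag{16}$$
The same statements hold on the right.

By (16) and the Lipschitz property, the assignments $z_T,z'_{T'}$ are within $8\delta$ of optimal for *every* query $(T,T',j)$. Put $e_T=o_T-I_T(z_T)$, and define $e'_{T'}$ similarly. Then
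$$M_j(z_T,z'_{T'})\approx\Pr_w[T(w)\ne T'(\pi_jw)]+e_T+e'_{T'}. \tag{17}$$

We next show that the offsets are negligible. For a constant state $b$ we have $I_b\ge0$ and $I_b(b\mathbf1)=0$. So (16) gives $e_b\approx0$ and $\|z_b-b\mathbf1\|\approx0$, and likewise on the right. Hence
$$M_j(\mathbf0,\mathbf0)\approx M_j(\mathbf1,\mathbf1)\approx0,\qquad M_j(\mathbf1,\mathbf0)\approx M_j(\mathbf0,\mathbf1)\approx1.$$
The Lipschitz property now forces $M_j(z,\mathbf0)\approx\|z\|$ and $M_j(z,\mathbf1)\approx1-\|z\|$. Applying (17) with both constant states $T'$ gives
$$\|z_T\|\approx p_T+e_T,\qquad 1-\|z_T\|\approx1-p_T+e_T.$$
Thus $e_T\approx0$ and $\|z_T\|\approx p_T$. The same holds on the right.

*Coupling the two sets of ports.* Fix $j$. In the middle network, set $K_0$ as in the $j$th query and assign $(z,z')=(\mathbf0,\mathbf1)$. Take a maximum flow $\phi$ from the vertices fixed to $1$ to those fixed to $0$, with $\phi_{uv}=-\phi_{vu}$. For every assignment,
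$$\sum_{\{u,v\}}c_{uv}|u-v|=\sum_{(u,v)}(c_{uv}-\phi_{uv})\,u\bar v+\sum_vv\cdot\mathrm{out}_\phi(v),$$
where $\mathrm{out}_\phi$ is net outflow.

Let $R(z,z')\ge0$ be the minimum of the first sum on the right over the free vertices. By max-flow min-cut, $R(\mathbf0,\mathbf1)=0$. Let $g_p\le c_p$ be the flow entering a left port, and $g'_p\le c_p$ the flow leaving a right port. Then
$$M_j(z,z')=R(z,z')+M_j(\mathbf0,\mathbf1)-g\cdot z-g'\cdot(\mathbf1-z').$$
Substituting $(\mathbf1,\mathbf1)$ and $(\mathbf0,\mathbf0)$ shows that $g$ and $g'$ each have total at least $1-O(\delta)$. So they nearly saturate the ports, and
$$R(z,z')\approx M_j(z,z')+\|z\|-\|z'\|.$$
In particular $R(\mathbf1,\mathbf0)\approx2$ and $R(\mathbf0,\mathbf0)\approx R(\mathbf1,\mathbf1)\approx0$. By (17),
$$R(z_T,z'_{T'})\approx2\Pr_w[T(w)=1,\ T'(\pi_jw)=0].$$

Now take a maximum flow for $(\mathbf1,\mathbf0)$ in the residual network, whose capacities are $c_{uv}-\phi_{uv}$, and decompose it into paths. Paths starting in $K_0$ must cross the cut attaining $R(\mathbf0,\mathbf0)$. Paths ending in $K_0$ must cross the cut attaining $R(\mathbf1,\mathbf1)$. Discard both kinds, losing $O(\delta)$, and halve the weights of the others.

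This gives weights $\nu_j(p,p')$ on pairs of left and right ports. Their total is $\approx1$, and their marginal at each port is at most its capacity. Every remaining path with $z_T(p)=1$ and $z'_{T'}(p')=0$ crosses the cut attaining $R(z_T,z'_{T'})$. Consequently:

> **(I)** If $T(w)=1$ implies $T'(\pi_jw)=1$ for all $w$, then the pairs with $z_T(p)=1$ and $z'_{T'}(p')=0$ have $\nu_j$-weight $O(\delta)$.

Note that the same coupling $\nu_j$ works for all tests.

*Decoding the ports.* Label each left port $p$ by the message of a codeword nearest to $(z_{E_i}(p))_i$. Label the right ports in the same way. For $j\ge1$, a right port also determines the string
$$\xi_j(p')=(z'_{B_{j,i}}(p'))_i,$$
whose second block is the string used to label it.

Fix a constraint $C$ and a value $\alpha$ that some $\Pi_j(w)$ takes on its bits. The test $V=V_{j,C,\alpha}$ at $w$ implies the corresponding bit tests, or their negations, at $\pi_jw$. There are at most $r$ of these. The pairs with $z_V(p)=1$ have weight $\approx p_V$. By (I), $\xi_j(p')$ therefore reads $\alpha$ on weight at least $p_V-O(\delta)$.

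Sum over the at most $2^r$ such values $\alpha$, all of which satisfy $C$. We find that $C$ is violated on weight $O(\delta)$. Similarly, applying (I) to $E_i$ and its negation shows that $z_{E_i}(p)$ agrees with bit $i$ of the first block of $\xi_j(p')$, except on weight $O(\delta)$.

By Markov's inequality, outside weight $O(\delta)$ both of the following hold:

- $\xi_j(p')$ violates less than an $\eta$ fraction of the constraints;
- its first block is within $\theta$ of $(z_{E_i}(p))_i$.

By (P) and the distance of the code, such a pair has labels $w$ and $\pi_jw$ for some $w$.

Let $\mu(w)$ and $\mu'(w)$ be the total capacities of left and right ports labeled $w$. For a sufficiently small absolute $\delta$, Proposition 1 applies with $h=1$, $q=1.01$ and $\omega=0.99$. One side therefore has at least $0.09\cdot2^n$ ports. They came from distinct edges of $H$, so $H$ has at least $0.3\cdot2^{n/2}\ge2^{2^{k/5}}$ vertices. Take $c=\delta/12$. $\square$

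### 2.4 Transforming an Expander to Bipartite Vertex-Cover

Multiplicative approximation preserves the zeros of a cut function exactly. In a directed network, these zeros can enforce consistency even when the approximation factor is large.

**Theorem 2.** *For every $\beta\in(0,1)$ there is $\gamma>0$ such that, for every sufficiently large $k$, some directed network $G$ with $k$ terminals has the following property. Every directed network of quality $k^\gamma$ for $G$ has at least $2^{k^{1-\beta}}$ vertices.*

*Proof.* Put $n=2\lceil k^{1-\beta/2}\rceil$ and $q=\lceil k^\gamma\rceil$. Let $h$ be least with $\lambda^h\le1/(4q)$, and put $D=8^h=q^{O(1)}$. Index the words of length $h$ as $\rho_j$, for $j\in\mathbb Z_D$.

*The construction.* For each word choose $4qL$ independent *seeds*. A seed is a set of positions in the string $\Pi_{\rho_j}$. It consists of the positions read by $d$ random constraints, together with $d$ random positions from each of the first two blocks. We require the following.

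> **(S)** Any $L$ seeds together contain more than a $1-\eta$ fraction of the constraints, and more than a $1-\theta$ fraction of each of the first two blocks.

If (S) fails, some $L$ seeds avoid a set of density at least $\min\{\eta,\theta\}$ in one of three universes of size at most $L$. This has probability at most
$$3\cdot2^L(4eq)^Le^{-\min\{\eta,\theta\}dL},$$
which is less than $1$ for a suitable $d=O(\log q)$. Fix seeds satisfying (S).

Take a bipartite graph with $D$ left classes and $D$ right classes, indexed by $\mathbb Z_D$. Each class is a copy of $\Omega$, and each vertex has weight $2^{-n}$. For every left class $i$ and right class $i'$, add the perfect matching from $w$ in class $i$ to $\rho_{i+i'}w$ in class $i'$. Call this matching the *link* $(i,i')$.

A *view* $\tau$ consists of a link $(i,i')$, a seed for its word $\rho=\rho_{i+i'}$, and a value that $\Pi_\rho(w)$ takes on that seed for some $w$. Let $P_\tau$ be the set of all such $w$ in left class $i$. Let $Q_\tau$ be their partners in right class $i'$.

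To obtain $G$, replace every vertex by an arc whose capacity is its weight. All other arcs have capacity $2D+1$. For each matching edge, add an arc from the head of its left vertex to the tail of its right vertex. For each view, add a terminal $s_\tau$ with arcs to the tails of $P_\tau$, and a terminal $t_\tau$ with arcs from the heads of $Q_\tau$.

Call $s_\tau$ *active* when it equals $1$, and $t_\tau$ active when it equals $0$. Then $f_G$ is the minimum weight of a vertex-cover of the subgraph induced by the sets $P_\tau$ and $Q_\tau$ of the active terminals. Each seed has $O(\log q)$ positions, so there are $n^{1+o(1)}q^{O(1)}$ terminals. This is at most $k$ if $\gamma$ is small enough in terms of $\beta$.

*Flows and cuts in a sparsifier.* Let $H$ have quality $q$, and delete its zero-capacity arcs. We need three observations.

1. *There is a flow from $s_\tau$ to $t_\tau$ of value $2^{-n}|P_\tau|$.* Activating only these two terminals gives that value in $G$, so $H$ carries at least that much flow from its $1$-terminals to its $0$-terminals. Activating either terminal alone gives zero. Hence every path of the flow starts at $s_\tau$ and ends at $t_\tau$. Fix such a flow for every view, with a path decomposition.

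2. *Reachability forces agreement.* If $s_\tau$ reaches $t_{\tau'}$ in $H$, then (1) implies that an edge joins $P_\tau$ to $Q_{\tau'}$. If the views have the same link, they are restrictions of one string $\Pi_\rho(w)$ and agree wherever both are defined. If their links share a left class, they agree in this sense on the first block. If their links share a right class, they agree on the second block.

3. *Each class has a cut of capacity at most $q$ separating $s_\tau$ from $t_\tau$ for all views at that class.* Activate all terminals of these views. The class itself is a vertex-cover of weight $1$, and (1) applies. Fix one such cut for each class.

Fix a link and a seed. By observation 2, the flows for different values of this seed are vertex-disjoint. Their sum is thus a feasible flow of value $1$. Averaging over seeds gives a feasible unit flow for the link.

Every path of this flow leaves the cuts of both classes of the link. Call its first outgoing arcs in these cuts its *left exit* and *right exit*.

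*Decoding the exits.* Call an arc *heavy* for a link if flows from at least $L$ of the link's seeds use it. Any other arc carries at most a $1/(4q)$ fraction of its capacity in the averaged flow. By observation 3, paths of total weight at least $1/2$ have both exits heavy.

The views of a link whose flows use a given heavy arc agree pairwise, by observation 2. They therefore define a partial string. Complete it arbitrarily. By (S) and (P), its first two blocks are within $2\theta$ of $\mathrm{Enc}(w)$ and $\mathrm{Enc}(\rho w)$, for a unique $w$.

Suppose two such partial strings agree on a block wherever both are defined. Each leaves less than a $\theta$ fraction of the block undefined. Their decoded codewords are then within $6\theta$ of each other, so they are equal. This has two consequences.

First, an arc in the cut of a left class decodes to the same $w$ for every link at that class for which it is heavy. Use this $w$ as its label for the class. For right classes, use $\rho w$ in the same way.

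Second, suppose both exits of a path are heavy. They coincide or one precedes the other. So the source of every view using the earlier exit reaches the sink of every view using the later exit. Their partial strings agree, and the two exits have labels $w$ and $\rho w$.

Let $\mu_i(w)$ and $\mu'_{i'}(w)$ be the capacities labeled $w$ in the respective cuts. Each has total at most $q$, and we have proved
$$\sum_w\min\{\mu_i(w),\mu'_{i'}(\rho_{i+i'}w)\}\ge\tfrac12.$$
Let $\mu,\mu'$ be their averages over classes. For fixed $j$, average this inequality over the pairs with $i+i'=j$. Concavity of the minimum gives the hypothesis of Proposition 1 with $\omega=1/2$.

At least $2^n/(4q)$ labels therefore occur on one side. An arc has at most $D$ labels on that side, so $H$ has at least $2^n/(4qD)$ arcs. For large $k$ it has at least $2^{k^{1-\beta}}$ vertices. $\square$

## 3 Applications

### 3.1 Size Versus Accuracy

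**Corollary 1.** *Let $\varepsilon>0$ and $\ell=\min\{k,\lfloor c/\varepsilon\rfloor\}$. If $\ell$ is sufficiently large, some undirected network with $k$ terminals has no undirected sparsifier of quality $1+\varepsilon$ with fewer than $2^{2^{\ell/5}}$ vertices.*

*Proof.* Apply Theorem 1 with $\ell$ terminals and add isolated terminals. $\square$

Taking $\varepsilon=c/k$ excludes every general size bound of the form $2^{\mathrm{poly}(k/\varepsilon)}$. Already at $\varepsilon=\Theta(1/\log k)$, with a small enough constant, the size can be forced to be at least $2^k$.

### 3.2 Replacements with High-Order Submodular Terms

Sums of submodular terms can be minimized without first making them pairwise [17]. The polynomial gap in Theorem 2 shows that terms of moderate order do not permit a small replacement either.

**Corollary 2.** *Let $\beta,\gamma,k,G$ be as in Theorem 2. Let $E$ be a sum of real-valued submodular terms, each involving at most $k^{\gamma/3}$ variables, on the terminals and any auxiliary binary variables. If its minimum $g$ over the auxiliary variables satisfies $f_G\le g\le k^{\gamma/3}f_G$, then $E$ has at least $2^{k^{1-\beta}}$ variables.*

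*Proof.* We have $E\ge0$. There are zero-energy assignments extending both constant assignments of the terminals. Taking their meet and join gives two such assignments $x^0\le x^1$. By submodularity, replacing any $x$ by $(x\vee x^0)\wedge x^1$ does not increase its energy, and it leaves the terminals unchanged. So we can fix all variables on which $x^0$ and $x^1$ agree, and assume $E(\mathbf0)=E(\mathbf1)=0$.

Normalize each term to vanish at $\mathbf0$. The zero vector lies in the base polytope of $E$, which is the Minkowski sum of the base polytopes of its terms [11]. Subtracting bases that sum to zero writes $E$ as a sum of non-negative submodular terms $\psi$, each vanishing at both constant assignments.

We now use the cut approximation of Devanur *et al.* [9]. For each term $\psi$ and each ordered pair $u,v$ of its variables, add an arc of capacity
$$c_{uv}=\min\{\psi(S):u\in S,\ v\notin S\},$$
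attained at a set $S_{uv}$. Every nonempty proper subset $S$ of the term's variables equals $\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}$. A non-negative submodular function is subadditive under both union and intersection. Therefore
$$\psi(S)\le\sum_{u\in S,\ v\notin S}c_{uv}\le k^{2\gamma/3}\psi(S).$$
These arcs form a network of quality $k^\gamma$ on the same variables, and Theorem 2 applies. $\square$

### 3.3 Pattern Potentials over a Pairwise Background

Suppose that a background energy $E(x)$ is combined with $k$ patterns, and that failing to match pattern $j$ costs $b_j\ge0$. The optimum is
$$\min_J\Big[\Phi(J)+\sum_{j\notin J}b_j\Big],\qquad \Phi(J)=\min\{E(x):x\text{ matches every pattern in }J\}.$$
The reduced objective $\Phi$ is independent of the costs $b_j$.

When $E$ is unary and normalized to have minimum zero, the construction of [8] expresses $\Phi$, on compatible sets of patterns, as a weighted coverage function. Such a function has a $(1+\varepsilon)$-approximation with $\mathrm{poly}(k/\varepsilon)$ terms [2].

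Now let $E$ consist of the arcs between non-terminals in Theorem 2. For each view, use an all-ones pattern on the tails of $P_\tau$ and an all-zeros pattern on the heads of $Q_\tau$. Then $\Phi(J)$ is exactly $f_G$ with the terminals of $J$ active. By Corollary 2, every approximation of this function within a factor $k^{\gamma/3}$ by submodular terms of order at most $k^{\gamma/3}$ needs $2^{k^{1-\beta}}$ variables. A pairwise submodular background can thus destroy the compactness of the elimination, even when each pattern is all ones or all zeros.

These results concern replacement by submodular energies. They do not bound general data structures, non-submodular auxiliary terms, or transformations tailored to particular costs $b_j$. For undirected networks and *fixed* $\varepsilon$, the bound in Corollary 1 stops growing with $k$, and we do not determine the optimal size in that regime.

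## References

[1] Andoni, A., Gupta, A., & Krauthgamer, R. (2014) Towards $(1+\varepsilon)$-Approximate Flow Sparsifiers. *ACM-SIAM Symposium on Discrete Algorithms.*

[2] Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., & Roughgarden, T. (2012) Sketching Valuation Functions. *ACM-SIAM Symposium on Discrete Algorithms.*

[3] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., & Vadhan, S. (2006) Robust PCPs of Proximity, Shorter PCPs, and Applications to Coding. *SIAM Journal on Computing* **36**(4):889–974.

[4] Buhrman, H., Cleve, R., Koucký, M., Loff, B., & Speelman, F. (2014) Computing with a Full Memory: Catalytic Space. *ACM Symposium on Theory of Computing.*

[5] Chen, Y., & Tan, Z. (2024) Cut-Preserving Vertex Sparsifiers for Planar and Quasi-bipartite Graphs. *arXiv preprint.*

[6] Chen, Y., Tan, Z., & Yang, M. (2026) Lower Bounds on Flow Sparsifiers with Steiner Nodes. *arXiv:2602.12645.*

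[7] Chuzhoy, J. (2012) On Vertex Sparsifiers with Steiner Nodes. *ACM Symposium on Theory of Computing.*

[8] Delong, A., Veksler, O., Osokin, A., & Boykov, Y. (2012) Minimizing Sparse High-Order Energies by Submodular Vertex-Cover. *Neural Information Processing Systems.*

[9] Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A., & Singh, M. (2013) On the Approximation of Submodular Functions. *arXiv:1304.4948.*

[10] Feige, U., Goldwasser, S., Lovász, L., Safra, S., & Szegedy, M. (1996) Interactive Proofs and the Hardness of Approximating Cliques. *Journal of the ACM* **43**(2):268–292.

[11] Fujishige, S. (2005) *Submodular Functions and Optimization*, second edition. Elsevier.

[12] Gabber, O., & Galil, Z. (1981) Explicit Constructions of Linear-Sized Superconcentrators. *Journal of Computer and System Sciences* **22**(3):407–420.

[13] Hagerup, T., Katajainen, J., Nishimura, N., & Ragde, P. (1998) Characterizing Multiterminal Flow Networks and Computing Flows in Networks of Small Treewidth. *Journal of Computer and System Sciences* **57**(3):366–375.

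[14] Hoory, S., Linial, N., & Wigderson, A. (2006) Expander Graphs and Their Applications. *Bulletin of the AMS* **43**(4):439–561.

[15] Karpov, N., Pilipczuk, M., & Zych-Pawlewicz, A. (2017) An Exponential Lower Bound for Cut Sparsifiers in Planar Graphs. *arXiv:1706.06086.*

[16] Khan, A., & Raghavendra, P. (2014) On Mimicking Networks Representing Minimum Terminal Cuts. *Information Processing Letters* **114**(7):365–371.

[17] Kolmogorov, V. (2010) Minimizing a Sum of Submodular Functions. *arXiv:1006.1990.*

[18] Kolmogorov, V., & Zabih, R. (2004) What Energy Functions Can Be Minimized via Graph Cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence* **26**(2):147–159.

[19] Kratsch, S., & Wahlström, M. (2012) Representative Sets and Irrelevant Vertices: New Tools for Kernelization. *IEEE Symposium on Foundations of Computer Science.*

[20] Krauthgamer, R., & Mosenzon, R. (2023) Exact Flow Sparsification Requires Unbounded Size. *ACM-SIAM Symposium on Discrete Algorithms.*

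[21] Krauthgamer, R., & Rika, I. (2013) Mimicking Networks and Succinct Representations of Terminal Cuts. *ACM-SIAM Symposium on Discrete Algorithms.*

[22] Moitra, A. (2009) Approximation Algorithms for Multicommodity-Type Problems with Guarantees Independent of the Graph Size. *IEEE Symposium on Foundations of Computer Science.*

[23] Potechin, A. (2017) A Note on Amortized Branching Program Complexity. *Computational Complexity Conference.*

[24] Ramalingam, S., Russell, C., Ladický, L., & Torr, P.H.S. (2011) Efficient Minimization of Higher Order Submodular Functions using Monotonic Boolean Functions. *arXiv:1109.2304.*

[25] Spielman, D.A. (1996) Linear-Time Encodable and Decodable Error-Correcting Codes. *IEEE Transactions on Information Theory* **42**(6):1723–1731.

[26] Zuckerman, D. (1996) On Unapproximable Versions of NP-Complete Problems. *SIAM Journal on Computing* **25**(6):1293–1304.
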